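\documentclass[10pt]{article}
\usepackage[margin=1.9cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\CE}{\mathcal E}
\newcommand{\tm}{t_{\mathrm{mix}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title{Slow transitions with and without starvation in random-access networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how slow the transitions in a wireless random-access network can be before they force users to starve. The model is the hard-core dynamics on an arbitrary conflict graph with $N$ users and a common activation rate $\nu\to\infty$, started in a dominant state. The slowest transition between dominant states takes a mean time of order $\nu^{\Gamma-1}$, where $\Gamma\le N/2$. We find a threshold at $N/3$. If $\Gamma>N/3$, then from a suitable dominant state more than a third of the users have vanishing throughput on all shorter time scales, although their long-run throughput stays positive. For large $N$, some user still starves this long if $\Gamma\ge N/3-\frac1{25}\sqrt{N\log N}$, whereas there are networks with $\Gamma\ge N/3-7\sqrt{N\log N}$ in which every user is served within a mean time that is bounded in $\nu$. We also give upper and lower bounds for periods of exactly zero throughput, and construct dense networks that mix exponentially slowly but share the medium evenly in polynomial time.
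\end{abstract}

\noindent\textbf{Keywords:} wireless random-access networks; hitting times; starvation; mixing times; extremal graphs.

\section{Introduction}
\label{sec1}
A random-access network with $N$ users can be described by a \textit{conflict graph} $G=(V,E)$, whose vertices are the users and whose edges join users that cannot transmit together. An inactive user with no active neighbor is called \textit{unblocked}, and starts a transmission at rate $\nu$. An active user stops at rate $1$. The set $X(t)$ of users active at time $t$ is then a reversible Markov process on the independent sets of $G$, with stationary distribution
\begin{equation}\label{eq:pi}
\pi(x)=\nu^{|x|}/Z,\qquad Z=\sum_y\nu^{|y|}.
\end{equation}
As $\nu\to\infty$, this distribution concentrates on the maximum independent sets, which are called \textit{dominant states}. A user that belongs to a dominant state therefore keeps a positive long-run throughput. It may nevertheless starve for long periods if the process is slow to move between dominant states.

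Zocca, Borst and van Leeuwaarden~\cite{ZBL} analyzed this effect for complete partite graphs. They obtained the asymptotics of the transition times, and showed that the users of the target component starve on every time scale shorter than the mean transition time. Transition times have since been determined for grids~\cite{NZB} and for classes of bipartite graphs~\cite{HNT}, and their exponents have been bounded in terms of structural parameters such as the pathwidth~\cite{BJM}. Mixing times have been tied to delays in~\cite{BBL,JLNSW}. For general graphs, Zocca~\cite{Z} introduced a \textit{starvation index}, compared it with the exponent of the mixing time, and observed that it can be strictly smaller. We are not aware of a result in the opposite direction, which would deduce starvation from slow transitions on an arbitrary conflict graph.

In the present paper we determine how far this implication extends beyond the networks of~\cite{ZBL}, for a common rate $\nu\to\infty$ and dominant initial states. The slowest transition takes a mean time of order $\nu^{\Gamma-1}$ for an integer $\Gamma\le N/2$, with equality for the balanced complete bipartite graph. We prove that $\Gamma>N/3$ forces starvation on the full time scale of the transition, whatever the graph. Just below $N/3$ the implication fails completely: there are networks in which all mean waiting times stay bounded as $\nu\to\infty$. The change takes place at $N/3-\Theta(\sqrt{N\log N})$. The first half of this result rests on a path between dominant states, whose height we control by a lemma of Hajnal~\cite{H65} on maximum independent sets. The second half uses networks built from triangles and expanders.

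We complement the threshold in two ways. We quantify how long the throughput must be exactly zero, which is the notion of starvation used in~\cite{ZBL}. We also give an explicit dense network with $\Gamma=N/12$ in which, for every $\nu\ge1$ and every initial state, all users obtain their fair share in a time polynomial in $N$. Section~\ref{sec2} introduces the relevant exponents and Section~\ref{sec3} states the results.

\section{Model description}
\label{sec2}
A \textit{state} is an independent set of $G$. Let $\alpha$ be the largest size of a state and let $\D$ be the set of dominant states. We assume throughout that $|\D|\ge2$ and $\nu\ge1$. Limits in $\nu$ are taken with $G$ fixed, and logarithms are natural.

For a user $v$, let $\A_v$ be the set of states containing $v$, and let $\D_v:=\D\cap\A_v$. We call $v$ \textit{regular} if $\D_v\ne\emptyset$. By~\eqref{eq:pi}, these are the users whose long-run throughput does not vanish as $\nu\to\infty$. Write $T_{x,\A}$ for the hitting time of a set of states $\A$ from the state $x$, and write $\PP_x,\E_x$ for probability and expectation given $X(0)=x$. The \textit{throughput} of $v$ over $[0,t]$ is $\tau_v(t)/t$, where
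\[
\tau_v(t):=\int_0^t \mathbf 1_{\{v\in X(u)\}}\,du .
\]

A \textit{path} is a sequence of states in which each step adds or removes one user. The \textit{height} of a state is $H(x):=\alpha-|x|$. As in~\cite{NZB,Z}, the \textit{communication height} is
\[
\Delta(x,y):=\min_{\text{paths }\omega\text{ from }x\text{ to }y}\ \max_{z\in\omega}H(z),\qquad \Delta(x,\A):=\min_{y\in\A}\Delta(x,y).
\]
Concatenating two paths, and passing through an intersection, give respectively
\begin{equation}\label{eq:basic}
\Delta(x,y)\le\max\{\Delta(x,z),\Delta(z,y)\}\qquad\text{and}\qquad \Delta(x,y)\le\alpha-|x\cap y|.
\end{equation}
For $I\in\D$ and $h\ge1$, define the \textit{valley} $\V_h(I):=\{x:\Delta(I,x)<h\}$. It follows from~\eqref{eq:basic} that
\begin{equation}\label{eq:far}
|x\cap J|\le\alpha-h\qquad\text{whenever } x\in\V_h(I)\text{ and }\Delta(I,J)=h.
\end{equation}

We will compare three exponents. With $I,J$ ranging over the dominant states and $v$ over the regular users, set
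\[
\Gamma:=\max_{I,J}\Delta(I,J),\qquad
\Upsilon:=\max_{I,v}\Delta(I,\D_v),\qquad
\Sigma:=\max_{I,v}\Delta(I,\A_v).
\]
By Lemma~\ref{lem:hit} below, the largest mean transition time between dominant states is of order $\nu^{\Gamma-1}$. The exponent $\Upsilon$ is the starvation index of~\cite{Z}: the largest mean time that a regular user waits for a dominant state containing it is of order $\nu^{\Upsilon-1}$. Likewise, the largest mean time that it waits for a single transmission is of order $\nu^{\Sigma-1}$. Since $\Delta(I,J)\le|I\setminus J|\le N/2$, we have
\[
1\le\Sigma\le\Upsilon\le\Gamma\le N/2 .
\]
For a complete partite graph with at least two largest components, of size $L$, all three exponents equal $L$. At the other extreme, we call a network \textit{starvation-free} if all users are regular and $\Upsilon=1$. In such a network, started in any dominant state, every user has a mean waiting time that is bounded as $\nu\to\infty$. Its mean throughput is also bounded away from zero beyond a fixed time horizon, see Lemma~\ref{lem:thr}.

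\section{Main results}
\label{sec3}
Our first result shows that a sufficiently slow transition causes starvation on its entire time scale, and does so for many users at once.

\begin{thm}\label{thm1}
Let $I,J$ be distinct dominant states and let $h=\Delta(I,J)$. Suppose that $h>N/3$, or more generally that $\alpha+2h>N$. Then at least $h$ users $v\in J$ satisfy $\Delta(I,\D_v)=h$. For each of these users, and every positive $t(\nu)=o(\E T_{I,J})$,
\[
\lim_{\nu\to\infty}\frac{\E_I\,\tau_v(t(\nu))}{t(\nu)}=0 .
\]
In particular, $\Gamma>N/3$ implies $\Upsilon=\Gamma$.
\end{thm}

Our second result shows that the constant $1/3$ is optimal, and finds the order of the correction term.

\begin{thm}\label{thm2}
The following statements hold for all sufficiently large $N$.
\begin{itemize}
\item[{\rm(a)}] Every network with $N$ users and $\Gamma\ge N/3-\frac1{25}\sqrt{N\log N}$ has $\Upsilon=\Gamma$.
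\item[{\rm(b)}] There is a starvation-free network with $N$ users and $\Gamma\ge N/3-7\sqrt{N\log N}$.
\end{itemize}
\end{thm}

Thus, within a window of width $O(\sqrt{N\log N})$, the starvation index guaranteed by a lower bound on $\Gamma$ rises from its smallest possible value to its largest. The waiting times in part (b) are bounded in $\nu$, but may be very large in terms of $N$. The constant $1/3$ does not depend on this feature.

\begin{prop}\label{prop:lin}
For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and starvation-free networks with arbitrarily large $N$ such that $\Gamma\ge(1/3-\varepsilon)N$ and
\[
\limsup_{\nu\to\infty}\E T_{I,\D_v}\le C_\varepsilon N\qquad\text{for all } I\in\D,\ v\in V.
\]
\end{prop}

This is the same order of waiting time as in the complete graph, where $\Gamma=1$.

Our third result concerns \textit{complete starvation}, meaning zero throughput, which in complete partite networks persists on the time scale of the transition~\cite[Thm.~3.3]{ZBL}. Let $\Gamma^*(N,s)$ be the largest value of $\Gamma$ among networks with $N$ users and $\Sigma\le s$.

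\begin{thm}\label{thm3}
For all integers $N$ and $s$ with $1\le s\le N/36$,
\[
\frac{N\log(es)}{72\,s}\ \le\ N+1-2\Gamma^*(N,s)\ \le\ \frac{5N\log(es)}{s}.
\]
\end{thm}

Complete starvation is therefore much less robust than vanishing throughput. For each fixed $\varepsilon>0$, the exponent $\Sigma$ can stay bounded as $N\to\infty$ while $\Gamma\ge(1/2-\varepsilon)N$. The identity $\Sigma=\Gamma$ can already fail when $\Gamma=N/2-O(\log N)$.

In a starvation-free network, the share that a user receives may still depend on the valley in which the process resides. Our last result removes this dependence, at the cost of replacing $1/3$ by $1/12$. It holds for all initial states and involves no limit. Let $\tm$ be the first time at which the total variation distance from $\pi$ is at most $1/4$ for every initial state.

\begin{thm}\label{thm4}
Let $N=12L$ with $L\ge2$. There is a vertex-transitive conflict graph with $N$ users, degree $N/2+1$ and $\Gamma=L$ such that, for every $\nu\ge1$,
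\[
\tm\ge\frac{(1+\nu)^{L-1}}{8N^2},
\qquad\text{while}\qquad
\E_x\Big[\Big(\frac{\tau_v(t)}{t}-\theta\Big)^2\Big]\le\frac{4N^4}{t}
\]
for all states $x$, all users $v$ and all $t>0$. Here $\theta\in[1/12,1/6]$ is the common long-run throughput of the users.
\end{thm}

\subsection*{Structure of the paper}
Section~\ref{sec4} translates communication heights into time scales and relates them to missing edges of the conflict graph. In Section~\ref{sec5} we prove Theorems~\ref{thm1} and~\ref{thm2}, together with Proposition~\ref{prop:lin}. Theorem~\ref{thm3} is proved in Section~\ref{sec6} and Theorem~\ref{thm4} in Section~\ref{sec7}. Section~\ref{sec8} discusses the scope of the results.

\section{Hitting times and communication heights}
\label{sec4}
\subsection{From heights to time scales}
The next two lemmas justify the interpretation of the exponents. Estimates of this type are standard, see~\cite{HNT,NZB} and~\cite[Thm.~5.1]{Z}. Short proofs are given in Appendix~\ref{ap1}.

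\begin{lem}\label{lem:hit}
Let $I\in\D$, let $\A$ be a nonempty set of states with $I\notin\A$, and let $h=\Delta(I,\A)$. Then $\E T_{I,\A}=\Theta(\nu^{h-1})$ as $\nu\to\infty$. If the height $h$ is attained by a path with $\ell$ steps, then $\E T_{I,\A}\le\ell\,\nu^{h-1}/\pi(I)$.
\end{lem}

\begin{lem}\label{lem:thr}
Let $I\in\D$ and $v\in V$.
\begin{itemize}
\item[{\rm(a)}] If $\Delta(I,\D_v)=h\ge1$, then $\E_I\tau_v(t)/t\le 2^N(\nu^{-1}+Nt\nu^{1-h})$ for all $t>0$.
\item[{\rm(b)}] If the network is starvation-free, there are $c,t_0,\nu_0>0$, depending only on $G$, such that $\E_I\tau_v(t)/t\ge c$ for all $t\ge t_0$ and $\nu\ge\nu_0$.
\end{itemize}
\end{lem}

\subsection{Holes between dominant states}
A \textit{hole of size $p$} between two sets of users is a pair of $p$-element subsets, one of each set, with no edge between them. A large communication height rules out large holes, and this forces large degrees. The counting step below is the classical argument of K\H{o}v\'ari, S\'os and Tur\'an~\cite{KST}. For the relation between degrees and holes, see also~\cite{ASSW,RT}.

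\begin{lem}\label{lem:hole}
Let $I,J\in\D$, $A\subseteq I$ and $B\subseteq J$, and let $p>\alpha-\Delta(I,J)$ be an integer.
\begin{itemize}
\item[{\rm(a)}] There is no hole of size $p$ between $A$ and $B$.
\item[{\rm(b)}] If every user of $B$ has at most $d$ neighbors in $A$, and $d,p\le|A|/3$, then $|B|<p\exp(3dp/|A|)$.
\end{itemize}
\end{lem}
\begin{proof}
A hole $(A',B')$ would give a path $I\supseteq A'\subseteq A'\cup B'\supseteq B'\subseteq J$ of height $\alpha-p<\Delta(I,J)$. This proves (a). For (b), choose a $p$-element subset of $A$ uniformly at random. A given user of $B$ has no neighbor in it with probability at least
\[
\Big(1-\frac{d}{|A|-p}\Big)^p\ge\Big(1-\frac{3d}{2|A|}\Big)^p\ge e^{-3dp/|A|},
\]
since $1-y\ge e^{-2y}$ on $[0,1/2]$. By (a), the number of such users is always less than $p$.
\end{proof}

Our constructions use the following converse.

\begin{lem}\label{lem:conv}
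Let $A,B$ be disjoint dominant states with no hole of size $p\ge1$ between them. If no state has more than $k$ users outside $A\cup B$, then $\Delta(A,B)\ge\alpha-k-2(p-1)$.
\end{lem}
\begin{proof}
We may assume $p\le\alpha$. On a path from $A$ to $B$, the first state with $p$ users in $B$ has at most $p-1$ users in $A$. The preceding state therefore has at most $2(p-1)+k$ users.
\end{proof}

Graphs without large holes will be obtained from random matchings. For a uniformly random perfect matching between two sets of size $m$, and given subsets of sizes $a$ and $b$ on the two sides,
\begin{equation}\label{eq:match}
\PP(\text{no edge joins the two subsets})\le(1-b/m)^a\le e^{-ab/m}.
\end{equation}

\section{Proofs of Theorems~\ref{thm1} and~\ref{thm2}}
\label{sec5}
In Subsection~\ref{sec51} we construct a path out of a valley and deduce Theorem~\ref{thm1}. In Subsection~\ref{sec52} we study the networks for which that argument is nearly tight, which leads to Theorem~\ref{thm2}(a). The remaining subsections contain the constructions.

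\subsection{A path through unions and intersections}
\label{sec51}
Fix $I\in\D$ and $h\ge1$, and put $\delta:=\alpha-h$. List the dominant states in the valley $\V_h(I)$ as $I_1=I,I_2,\dots,I_m$, and define
\[
U_i:=I_1\cup\dots\cup I_i,\qquad C_i:=I_1\cap\dots\cap I_i .
\]
A user of $C_i$ and a user of $U_i$ always lie in a common state, so they do not interfere. Hence $C_i\cup(U_i\cap J)$ is a state for every state $J$. In particular, $C_{i-1}\cup(U_{i-1}\cap I_i)$ has at most $\alpha$ users, which means that
\[
|C_{i-1}|-|C_i|\le\alpha-|U_{i-1}\cap I_i|=|U_i|-|U_{i-1}|.
\]
Summing these inequalities gives Hajnal's lemma~\cite{H65}:
\begin{equation}\label{eq:hajnal}
|U_i|+|C_i|\ge2\alpha,\qquad i=1,\dots,m.
\end{equation}

\begin{lem}\label{lem:path}
Let $J\in\D$ satisfy $\Delta(I,J)=h$ and $|J\setminus U_m|<h$. Then there is an index $i\in\{2,\dots,m\}$ with
\begin{equation}\label{eq:saddle}
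|C_i\cup(U_{i-1}\cap J)|\le\delta .
\end{equation}
Moreover, $\alpha+2h\le N$.
\end{lem}
\begin{proof}
Put $y_i:=C_i\cup(U_i\cap J)$ and $z_i:=C_i\cup(U_{i-1}\cap J)$. These are states, and
\[
I=y_1\supseteq z_2\subseteq y_2\supseteq z_3\subseteq\dots\subseteq y_m\supseteq U_m\cap J\subseteq J .
\]
Adding or removing one user at a time turns this chain into a path from $I$ to $J$. The smallest size along this path is attained at some $z_i$ or at $U_m\cap J$, and it is at most $\delta$ because $\Delta(I,J)=h$. By assumption $|U_m\cap J|>\delta$, so~\eqref{eq:saddle} holds for some $i$.

The state $z_i$ contains the disjoint sets $C_i$ and $(U_i\cap J)\setminus I_i$. We have $|U_i\cap J|\ge|U_i|+\alpha-N$, and $|I_i\cap J|\le\delta$ by~\eqref{eq:far}. Using~\eqref{eq:hajnal}, we obtain
\[
\delta\ge|z_i|\ge|C_i|+|U_i|+\alpha-N-\delta\ge3\alpha-N-\delta .
\]
Thus $N\ge3\alpha-2\delta=\alpha+2h$.
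\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Since $h\le\alpha$, the condition $h>N/3$ implies $\alpha+2h>N$. Under the latter condition, Lemma~\ref{lem:path} gives $|J\setminus U_m|\ge h$. A user $v\in J\setminus U_m$ belongs to no dominant state of $\V_h(I)$, but it does belong to $J$, so $\Delta(I,\D_v)=h$. Lemma~\ref{lem:hit} gives $t(\nu)=o(\nu^{h-1})$, and the limit follows from Lemma~\ref{lem:thr}(a). For the last assertion, choose $I,J$ with $\Delta(I,J)=\Gamma$.
\end{proof}

The factor three can be understood as follows. When $\delta$ is small, the sets $U_i$ can make little progress into $J$ until $C_i$ is almost empty. By then they cover about $2\alpha$ users, and $J$ accounts for about $\alpha$ more.

\subsection{Networks close to the threshold}
\label{sec52}
The same argument shows that near the threshold the dominant states within a valley are close to each other. This bounds the degrees between two valleys, and small degrees create holes.

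\begin{proof}[Proof of Theorem~\ref{thm2}(a)]
Suppose that $\Upsilon<\Gamma$, and set $D:=N-3\Gamma\le\frac3{25}\sqrt{N\log N}$. Choose $I,J\in\D$ with $\Delta(I,J)=\Gamma$, and use the notation of Subsection~\ref{sec51} with $h=\Gamma$. Since $\Upsilon<\Gamma$, the set $U_m$ contains all regular users. Every dominant state $J'\in\V_\Gamma(J)$ has $\Delta(I,J')=\Gamma$ by~\eqref{eq:basic}, so Lemma~\ref{lem:path} applies to each such $J'$. In particular $\alpha+2\Gamma\le N$, that is,
\[
0\le\delta\le D.
\]

Let $j\ge2$ be the first index with $|C_j|\le\delta$. Note that $j$ does not depend on $J'$. The index $i$ that~\eqref{eq:saddle} provides for $J'$ is at least $j$, so $|U_{j-1}\cap J'|\le\delta$. Together with~\eqref{eq:far}, this gives $|U_j\cap J'|\le2\delta$. This holds also for $J'=J$, and $|U_j|\ge2\alpha-\delta$ by~\eqref{eq:hajnal}. Therefore
\[
|J\setminus J'|=|J\cup J'|-\alpha\le(N-|U_j|)+4\delta-\alpha\le N-3\alpha+5\delta=D+2\delta\le3D .
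\]
Again because $\Upsilon<\Gamma$, every user of $I$ belongs to some dominant state $J'\in\V_\Gamma(J)$. Its neighbors in $J$ lie in $J\setminus J'$, so there are at most $3D$ of them.

For large $N$ we may now apply Lemma~\ref{lem:hole}(b), with the roles of $I$ and $J$ exchanged, to $A=J$, $B=I$, $d=3D$ and $p=D+1$. Since $\alpha\ge\Gamma$, we get
\[
\Gamma<(D+1)\exp\big(9D(D+1)/\Gamma\big).
\]
Here $\Gamma\sim N/3$, and the exponent is at most $\big(\frac{243}{625}+o(1)\big)\log N$. The right-hand side is thus at most $N^{0.9}$ for large $N$, a contradiction.
\end{proof}

\subsection{Networks of triangles}
\label{sec53}
The preceding proof suggests a network with three parts of equal size, one of which can be used only a little at a time. Let $\Lambda$ be a set of $L$ indices. For each $u\in\Lambda$ take three mutually interfering users $a_u,b_u,r_u$, and let $A,B,R$ be the sets of users of the three kinds. All further edges either join $A$ to $B$ or lie inside $R$. We write $\sim$ for adjacency.

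The sets $A$ and $B$ are independent. Hence $\alpha=L$, and a state is dominant precisely when it has one user in each triangle. A \textit{swap} is a move between two dominant states that differ in one triangle. It is a path with two steps and height $1$. The users of $R$ will act as stand-ins: there is room for enough of them to unblock any single user, but not for enough to help in passing from $A$ to $B$.

\begin{lem}\label{lem:tri}
Suppose that the following conditions hold for some integers $p,k\ge1$.
\begin{itemize}
\item[{\rm(i)}] There is no hole of size $p$ between $A$ and $B$.
\item[{\rm(ii)}] Every independent subset of $R$ has at most $k$ users.
\item[{\rm(iii)}] For every $u$, each of the sets $\{r_w:w\ne u,\ a_w\sim b_u\}$ and $\{r_w:w\ne u,\ b_w\sim a_u\}$ is independent.
\item[{\rm(iv)}] Every dominant state has at most one user in $A$ or at most one user in $B$.
\end{itemize}
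Then $\Gamma\ge L-k-2p$. Moreover, for every user $v$, the set $\D_v$ can be reached from every dominant state in at most $2k+2$ swaps. In particular, the network is starvation-free.
\end{lem}
\begin{proof}
The bound on $\Gamma$ follows from Lemma~\ref{lem:conv}. Now start in a dominant state. By (iv), and the symmetry of the conditions in $A$ and $B$, we may assume that it has at most one user in $B$. If it contains $b_u$, swap $b_u$ for $a_u$. This is allowed because all neighbors of $a_u$ lie in $B\cup\{r_u\}$. Then swap each active $r_w$ for $a_w$. After at most $k+1$ swaps we are in the state $A$.

The state $A$ contains every $a_u$, and one further swap activates any given $r_u$. To activate $b_u$, swap $a_w$ for $r_w$ for each $w\ne u$ with $a_w\sim b_u$. These swaps are allowed by (iii), and by (ii) there are at most $k$ of them. The only active neighbor of $b_u$ is then $a_u$, which we swap for $b_u$.
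\end{proof}

\subsection{A random construction}
We join $A$ and $B$ by a random lift of a complete bipartite graph, in the sense of~\cite{AL}.

\begin{proof}[Proof of Theorem~\ref{thm2}(b)]
Set
\[
p=\big\lceil\sqrt{N\log N}\,\big\rceil,\qquad k=2p,\qquad m=\lfloor N/(3k)\rfloor,\qquad L=km .
\]
Divide each of $A$ and $B$ into $k$ groups of size $m$. Join each group of $A$ to each group of $B$ by an independent, uniformly random perfect matching. Then index the users so that, for every $g$, the matching between the $g$-th groups of $A$ and $B$ consists of edges $a_ub_u$. Finally, let $r_u\sim r_w$ if and only if $u\ne w$ and $a_u,a_w$ lie in the same group.

The set $R$ is a union of $k$ cliques, so (ii) holds. A user of $A$ or $B$ has exactly one neighbor in each group on the other side, so (iii) holds.

Multiplying~\eqref{eq:match} over all pairs of groups shows that two given $p$-element sets form a hole with probability at most $e^{-p^2/m}$. Since $p^2/m\ge6p^3/N\ge6p\log N$, condition (i) fails with probability at most $N^{2p}N^{-6p}$.

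Two users in the same group of $B$ have no common neighbor in $A$. For users in different groups, the number of common neighbors in $A$ is binomial with parameters $k$ and $1/m$. It is at least $p$ with probability at most $2^km^{-p}=(4/m)^p=o(N^{-2})$. The same holds with $A$ and $B$ exchanged. For large $N$ we can therefore fix an outcome in which (i) holds and any two users on one side have fewer than $p$ common neighbors on the other.

To check (iv), let $x$ be a state with, say, $2\le|x\cap B|\le|x\cap A|$. By (i), $|x\cap B|<p$. Any two users of $x\cap B$ together have more than $2k-p=3p$ neighbors in $A$. Hence $|x|<(L-3p)+p+k=L$, and $x$ is not dominant.

By Lemma~\ref{lem:tri} the network is starvation-free, with $\Gamma\ge L-4p\ge N/3-6p$. Adding $N-3L$ isolated users preserves both properties, and $6p\le7\sqrt{N\log N}$ for large $N$.
\end{proof}

\subsection{Linear waiting times}
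To shorten the waiting times we reduce the number of dominant states. We use the non-bipartite Ramanujan graphs of Lubotzky, Phillips and Sarnak~\cite{LPS}. If $d-1$ is a prime congruent to $1$ modulo $4$, these are arbitrarily large $d$-regular graphs, with girth tending to infinity, in which every adjacency eigenvalue except the largest has absolute value at most $2\sqrt{d-1}$.

Let $Q$ be such a graph on $\Lambda$, with $d\ge16$ and girth at least $7$. Write $Q(w)$ for the neighborhood of $w$, and $e(Y,Y')$ for the number of adjacent pairs in $Y\times Y'$. The eigenvalue bound has the standard consequences
\begin{equation}\label{eq:exp}
e(Y,Y')\ge\frac dL|Y||Y'|-2\sqrt{d|Y||Y'|},\qquad\text{and}\qquad
e(Y,\Lambda\setminus Y)\ge\frac{d-2\sqrt d}{2}|Y|\ge4|Y|\quad\text{if }|Y|\le L/2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
For $u\ne w$, let $a_u\sim b_w$ if and only if $uw$ is an edge of $Q$. Let $r_u\sim r_w$ if and only if $u$ and $w$ have no common neighbor in $Q$. Condition (iii) is immediate, and the first inequality in~\eqref{eq:exp} gives (i) with $p=\lfloor2L/\sqrt d\rfloor+1$.

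We claim that the indices of an independent subset of $R$ lie in a single neighborhood $Q(w)$. This is clear for at most one index. Otherwise, let $u_1,u_2$ be two of the indices and let $w$ be their common neighbor. Suppose that a third index $u_3$ is not in $Q(w)$, and let $w_i\ne w$ be a common neighbor of $u_i$ and $u_3$, for $i=1,2$. If $w_1=w_2$, then $Q$ has a $4$-cycle. If not, then $u_1wu_2w_2u_3w_1u_1$ is a closed non-backtracking walk of length $6$. Both cases contradict the girth. This proves the claim, and with it (ii) for $k=d$.

A dominant state partitions $\Lambda$ into $\Lambda_A,\Lambda_B,\Lambda_R$, according to which user of each triangle is active. Here $e(\Lambda_A,\Lambda_B)=0$, and $\Lambda_R\subseteq Q(w)$ for some $w$. Suppose that, say, $2\le|\Lambda_B|\le|\Lambda_A|$, and let $Y=\Lambda_B\setminus\{w\}$. Every edge leaving $Y$ ends in $Q(w)\cup\{w\}$. Since $Q$ has no $4$-cycle, each vertex of $Y$ has at most one neighbor in $Q(w)$. Thus $e(Y,\Lambda\setminus Y)\le2|Y|$, which contradicts~\eqref{eq:exp} because $1\le|Y|\le L/2$. This proves (iv).

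By Lemma~\ref{lem:tri}, the network is starvation-free, with $N=3L$ and $\Gamma\ge(1-4/\sqrt d)L-d-2$. This is at least $(1/3-\varepsilon)N$ if we first choose $d=d(\varepsilon)$ large and then $L$ large.

It remains to count the dominant states. One without users in $B$ is determined by $\Lambda_R$, so there are at most $L2^d$ of these. One with $\Lambda_B=\{u\}$ has $\Lambda_R=Q(u)$, and is determined by $u$. By (iv) and symmetry, $|\D|\le2L(2^d+1)$. Since $\pi(I)\to1/|\D|$, Lemmas~\ref{lem:hit} and~\ref{lem:tri} give
\[
\limsup_{\nu\to\infty}\E T_{I,\D_v}\le(4d+4)|\D|\le(4d+4)(2^d+1)N.\qedhere
\]
\end{proof}

\section{Complete starvation}
\label{sec6}
In this section we prove Theorem~\ref{thm3}. Write $\ell:=\log(es)$, and note that $1\le\ell\le\min\{s,2\sqrt s\}$.

\subsection{The upper bound}
A graph of maximum degree at most $s$ has $\Sigma\le s$, since any user can activate once its neighbors have stopped. We use the usual random construction of a disperser~\cite{RT}. Let $L=\lfloor N/2\rfloor$, and join two sets of $L$ users by the union of $s$ independent, uniformly random perfect matchings. Both sets are dominant states.

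Let $p=\lceil2L\ell/s\rceil$. By~\eqref{eq:match}, the expected number of holes of size $p$ is at most
\[
\binom Lp^2e^{-sp^2/L}\le\Big(\Big(\frac{eL}p\Big)^2e^{-sp/L}\Big)^p\le\Big(\Big(\frac{es}2\Big)^2(es)^{-2}\Big)^p<1 .
\]
For an outcome without such holes, Lemma~\ref{lem:conv} gives $\Gamma\ge L-4L\ell/s$. Adding an isolated user if $N$ is odd, we obtain $N+1-2\Gamma\le2+4N\ell/s\le5N\ell/s$.

\subsection{The lower bound}
The condition $\Sigma\le s$ does not bound the degrees, as the networks of Section~\ref{sec5} show. We prove that when $\Gamma$ is close to $N/2$, it does bound the relevant degrees outside a small exceptional set.

\begin{lem}\label{lem:zero}
Let $D:=N+1-2\Gamma$. If $\Sigma\le s\le\Gamma/12$ and $D\le\Gamma/12$, then $\Gamma<D\exp(12sD/\Gamma)$.
\end{lem}
\begin{proof}
Choose $I,J\in\D$ with $\Delta(I,J)=\Gamma$, and put $\delta:=\alpha-\Gamma$ and $\rho:=N-|I\cup J|$. Since $|J\setminus I|\ge\Gamma$, we have $\rho+\delta\le N-2\Gamma<D$.

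For $W\subseteq V\setminus I$, let $n(W)$ be the number of users of $I$ with a neighbor in $W$. The function $n$ is submodular. If $W$ is independent, then $n(W)\ge|W|$, because otherwise exchanging the neighbors of $W$ for $W$ would enlarge $I$.

For each $v\in J\setminus I$, fix a state $x_v\ni v$ with $\Delta(I,x_v)\le s$, and let $W_v:=x_v\setminus I$. By~\eqref{eq:far} we have $|x_v\cap J|\le\delta$, so $|W_v|\le\rho+\delta<D$. Since $H(x_v)\le s$, we also have $n(W_v)\le|I\setminus x_v|\le|W_v|+s$. Hence, for every $W\subseteq V\setminus I$,
\begin{equation}\label{eq:sub}
n(W\cup W_v)-n(W)\le n(W_v)-n(W_v\cap W)\le|W_v\setminus W|+s .
\end{equation}

Start with $W=\emptyset$. As long as $|W|<2D$ and the left-hand side of~\eqref{eq:sub} exceeds $2s$ for some $v$, replace $W$ by $W\cup W_v$. In each step $|W_v\setminus W|>s$, so by~\eqref{eq:sub} the increase of $n(W)$ is at most twice that of $|W|$. The procedure therefore ends with $|W|<3D$ and $n(W)<6D$. Let $A$ be the set of users of $I$ with no neighbor in the final set $W$. Then $|A|>\Gamma-6D\ge\Gamma/2\ge6D$.

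If $|W|\ge2D$, then $|W\cap J|\ge2D-\rho>D$. There would then be a hole of size $D>\delta$ between $A$ and $W\cap J$, contrary to Lemma~\ref{lem:hole}(a). So the procedure ended because the left-hand side of~\eqref{eq:sub} is at most $2s$ for every $v$. In particular, every $v\in J\setminus I$ has at most $2s$ neighbors in $A$. Lemma~\ref{lem:hole}(b), with $B=J\setminus I$, $d=2s$ and $p=D$, completes the proof.
\end{proof}

Now consider a network with $\Sigma\le s\le N/36$. We must show that $D\ge N\ell/(72s)$. This is clear if $\Gamma<N/3$, so assume $\Gamma\ge N/3$. Then $s\le\Gamma/12$, and it suffices to prove that $y:=\Gamma/D$ is less than $24s/\ell$.

Suppose that $y\ge24s/\ell$. Then $y\ge12\sqrt s$. Lemma~\ref{lem:zero} therefore applies, and gives $y\log y<12s$. But $y\ge\sqrt{es}$ also gives $\log y\ge\ell/2$, so that $y\log y\ge12s$. This contradiction completes the proof of Theorem~\ref{thm3}.\qed

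\section{Mixing times}
\label{sec7}
We now prove Theorem~\ref{thm4}. The network has two families of dominant states. A symmetry exchanges the two families while fixing half of the users, so the slow transition cannot be seen in the activity of any one of those users.

\subsection{The network}
Let $V=\mathbb Z_{12L}$, and let $\|a\|_n$ denote the distance from $a$ to the nearest multiple of $n$. Two distinct users $u,v$ interfere unless
\[
u-v\text{ is even and }\|u-v\|_{12L}<2L,\qquad\text{or}\qquad u-v\text{ is odd and }\|u-v\|_{6L}<2L .
\]
The graph is invariant under translations, and its degree is $12L-(2L-1)-4L=6L+1$. The map $\sigma$ that fixes the even users and adds $6L$ to the odd users is also an automorphism. For $j\in V$, define the states
\[
M_j:=\{j,j+1,\dots,j+2L-1\},\qquad M_j':=\sigma M_j .
\]

\begin{lem}\label{lem:circ}
Every state is contained in some $M_j$ or some $M_j'$. Every intersection $M_i\cap M_j'$ consists of users of a single parity.
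\end{lem}
\begin{proof}
Let $x$ be a nonempty state and fix $u\in x$. Modulo $6L$, the users of $x$ are pairwise at distance less than $2L$. Represent their residues by integers at distance less than $2L$ from $u$. Any two of these integers differ by less than $4L$, and hence by less than $2L$. Thus $x\subseteq M_j\cup M_{j+6L}$ for some $j$.

A user of $M_j$ and a user of $M_{j+6L}$ are at distance more than $4L$ modulo $12L$. So the even users of $x$ all lie in one of these two sets, say $M_j$, and the odd users also all lie in one of them. This gives $x\subseteq M_j$ or $x\subseteq M_j'$. The same distance bound shows that $M_i$ cannot contain both an even and an odd user of $M_j'$.
\end{proof}

Hence $\alpha=2L$, and $\D$ consists of the $2N$ states $M_j$ and $M_j'$. The lemma also shows that every state $x$ has at least $H(x)$ unblocked users. Equating the stationary rates of activation and deactivation gives $N\theta\ge\nu(2L-N\theta)$, so $1/12\le\theta\le1/6$.

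\subsection{Slow mixing}
Let $S$ be the set of states contained in no $M_j'$. Let $O$ be the set of states contained in some $M_i\cap M_j'$. Every transition out of $S$ is a deactivation that leads into $O$. By Lemma~\ref{lem:circ}, each state of $O$ lies in one of the $N$ sets $\{j,j+2,\dots,j+2L-2\}$, and so has at most $L$ users. Since $M_0\in S$ and $|M_0\cap M_0'|=L$, we find $\Delta(M_0,M_0')=L$. Also $\Delta(M_j,M_{j+1})=\Delta(M_j',M_{j+1}')=1$, and hence $\Gamma=L$.

The mixing bound is a conductance estimate, as in~\cite[Sec.~8]{ZBL} and~\cite[Ch.~7]{LPW}. The sets $S$ and $\sigma S$ are disjoint, so $\pi(S)\le1/2$. The set $S$ contains all subsets of $M_0$ with users of both parities, so
\[
Z\pi(S)\ge\big((1+\nu)^L-1\big)^2\ge\tfrac12(1+\nu)^{2L}.
\]
By reversibility, the stationary flow out of $S$ is at most $N\nu\pi(O)\le N^2(1+\nu)^{L+1}/Z$. If the process starts from $\pi$ conditioned on $S$, it therefore leaves $S$ by time $t$ with probability at most $2N^2(1+\nu)^{1-L}t$. At time $\tm$ this probability must be at least $1/4$, which proves the first inequality of Theorem~\ref{thm4}.

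\subsection{Fast convergence of the throughputs}
The Dirichlet form of the process is
\[
\CE(f)=\sum_x\pi(x)\sum_{u\in x}\big(f(x)-f(x\setminus\{u\})\big)^2 .
\]
We prove a Poincar\'e inequality for symmetric functions by covering the state space with overlapping pieces, in the spirit of Madras and Randall~\cite{MR}.

\begin{lem}\label{lem:poin}
If $f(\sigma x)=f(x)$ for all $x$, then $\mathrm{Var}_\pi f\le3N^3\CE(f)$.
\end{lem}
\begin{proof}
For a state $M$, let $\mu_M$ be the distribution $\pi$ conditioned on the subsets of $M$. This is a product measure. For $M\in\D$ and $x\subseteq M$ we have $\mu_M(x)=\kappa\pi(x)$, where $\kappa:=Z(1+\nu)^{-2L}$. Independent on-off users have spectral gap $1+\nu$, so $\mathrm{Var}_{\mu_M}f\le\kappa\CE(f)$.

For $u\in M\in\D$, the measure $\mu_{M\setminus\{u\}}$ is the image of $\mu_M$ under deletion of $u$. By Cauchy--Schwarz,
\[
|\mu_M(f)-\mu_{M\setminus\{u\}}(f)|\le\sqrt{\kappa\CE(f)} .
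\]
Passing through $M_j\cap M_{j+1}$, we see that the means of $f$ under $\mu_{M_j}$ and $\mu_{M_{j+1}}$ differ by at most $2\sqrt{\kappa\CE(f)}$. With $c:=\mu_{M_0}(f)$, it follows that $|\mu_{M_j}(f)-c|\le N\sqrt{\kappa\CE(f)}$ for all $j$. By the symmetry of $f$, the same bound holds for $M_j'$. Since every state is contained in a dominant state,
\[
\mathrm{Var}_\pi f\le\pi\big((f-c)^2\big)\le\frac1\kappa\sum_{M\in\D}\mu_M\big((f-c)^2\big)\le2N(1+N^2)\CE(f)\le3N^3\CE(f).\qedhere
\]
\end{proof}

By translation invariance we may take $v=0$. The function $f(x):=\mathbf 1_{\{0\in x\}}-\theta$ has mean zero and is invariant under $\sigma$. The same is true of $f_u(x):=\E_xf(X(u))$ for every $u\ge0$. Lemma~\ref{lem:poin} thus gives $\|f_u\|_{L^2(\pi)}\le e^{-u/(3N^3)}$, and therefore
\begin{equation}\label{eq:g}
g(x):=\int_0^\infty|f_u(x)|\,du\le\int_0^\infty\min\Big\{1,\frac{e^{-u/(3N^3)}}{\sqrt{\pi(x)}}\Big\}du=3N^3\Big(1+\frac12\log\frac1{\pi(x)}\Big).
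\end{equation}

To make this bound uniform in $\nu$, we first run the process for one time unit. The height increases at rate at most $2L$ and decreases at rate at least $\nu H(x)$. Hence $\E_xH(X(1))\le2L(e^{-\nu}+1/\nu)\le4L/\nu$. Since $\pi(y)\ge2^{-N}\nu^{-H(y)}$,
\[
\E_x\log\frac1{\pi(X(1))}\le N\log2+\frac{4L\log\nu}{\nu}\le N .
\]
Combining this with~\eqref{eq:g} gives $g(x)\le1+\E_xg(X(1))\le1+3N^3(1+N/2)\le2N^4$ for every state $x$. Finally, by the Markov property and $|f|\le1$,
\[
\E_x\big[(\tau_0(t)-\theta t)^2\big]=2\int_0^t\E_x\Big[f(X(u))\int_0^{t-u}f_w(X(u))\,dw\Big]du\le2t\max_yg(y)\le4N^4t .
\]
This completes the proof of Theorem~\ref{thm4}.\qed

\section{Conclusions}
\label{sec8}
For a common activation rate $\nu\to\infty$ and dominant initial states, the link between slow transitions and starvation found in~\cite{ZBL} extends to every conflict graph with $\Gamma>N/3$, provided that starvation is understood as vanishing throughput. It breaks down at a distance of order $\sqrt{N\log N}$ below this value. Zero throughput on the time scale of the transition is guaranteed only much closer to the extreme value $N/2$. Neither density nor slow mixing, nor the two together, implies poor short-term fairness.

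Several questions remain open. We have not determined the constant in front of $\sqrt{N\log N}$ in Theorem~\ref{thm2}, and we do not claim that $1/12$ is optimal in Theorem~\ref{thm4}. We also do not know whether $1/3$ remains the threshold if bounded waiting times are required from every initial state. Our results place that constant between $1/12$ and $1/3$. Finally, we have allowed arbitrary conflict graphs, and it would be of interest to find the corresponding thresholds under geometric models of interference.

\appendix
\section{Proofs of Lemmas~\ref{lem:hit} and~\ref{lem:thr}}
\label{ap1}
For $I\in\D$, stationarity gives $\PP_I(X(u)=x)\le\pi(x)/\pi(I)=\nu^{-H(x)}$ for all $u\ge0$. The process can leave $\V_h(I)$ only by a deactivation from a state of height $h-1$. There are at most $2^N$ states, and the total deactivation rate is at most $N$. Hence
\begin{equation}\label{eq:exit}
\PP_I(X(u)\notin\D)\le2^N/\nu,\qquad
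\PP_I\big(X\text{ leaves }\V_h(I)\text{ by time }t\big)\le N2^Nt\,\nu^{1-h}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
The set $\A$ is disjoint from $\V_h(I)$, so~\eqref{eq:exit} gives $\E T_{I,\A}\ge\nu^{h-1}/(N2^{N+2})$.

For the upper bound, view the state space as an electrical network. The conductance between adjacent states $x,y$ is the stationary flow from $x$ to $y$, which equals $\max\{\pi(x),\pi(y)\}$. By the commute time identity~\cite[Ch.~10]{LPW}, applied after uniformization, $\E T_{x,y}+\E T_{y,x}$ is the effective resistance between any two states $x,y$. On a path of height $h$, each step has conductance at least $\pi(I)\nu^{1-h}$. A path with $\ell$ steps therefore gives $\E T_{I,\A}\le\ell\nu^{h-1}/\pi(I)$. Since $\pi(I)\ge2^{-N}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thr}]
(a) If $v$ is active at a time $u\le t$, then either $X(u)\notin\D$ or the process has left $\V_h(I)$. Apply~\eqref{eq:exit} and integrate over $u$.

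(b) By Lemma~\ref{lem:hit}, there is a constant $K>0$ such that $\E T_{I',\D_v}\le K$ for all $I'\in\D$, all $v$ and all $\nu\ge1$. Let $t_0=2K+1$. From any dominant state, $v$ is active at some time in $[0,2K]$ with probability at least $1/2$. It then stays active for one time unit with probability $1/e$. For $\nu\ge2^{N+1}$, the first bound in~\eqref{eq:exit} gives $\PP_I(X(jt_0)\in\D)\ge1/2$ for every integer $j\ge0$. Summing over consecutive intervals of length $t_0$ yields $\E_I\tau_v(t)\ge\lfloor t/t_0\rfloor/(4e)$, which proves the claim.
\end{proof}

\end{document}
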